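# Attention Below the Grover Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention dominates the cost of running a large language model on a long input. Guo, Song, Yang and Zhang considered $n$ tokens of dimension $d$, where each query has at most $k$ scores of value at least $\tau\ge 2\log n$ and its other scores lie in $[-\eta,0]$. With one Grover search per query, they approximate attention in quantum time $\widetilde O(n^{3/2}k^{1/2}d)$. We show that the exponent $3/2$ is not optimal. If $\tau/\eta\ge d^{\gamma}$ for a constant $\gamma\in(0,1]$, the same output can be computed in time $\widetilde O(n^{3/2-\varepsilon}k^{1/2+\varepsilon}d)$, with $\varepsilon=\Omega(\gamma^2/\log^2(2/\gamma))$. In every polylogarithmic dimension this needs no new assumption. For an arbitrary gap, we reduce the factor $d$ in the leading term to $\sqrt d$. We also go below $n^{3/2}$ for dense softmax attention when the dimension and the scores are $O(\log n)$. Finally, a saving independent of $\gamma$ would beat Grover search for a basic variant of Orthogonal Vectors.

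## 1 Introduction

Large language models compare every token of their input with every other token. These comparisons form the attention matrix, whose size is quadratic in the input length. The following problem isolates this cost.

**Definition 1.1.** For $Q,K,V\in\mathbb R^{n\times d}$, let $x_{ij}:=(QK^\top)_{ij}$ and $A_{ij}:=\exp(x_{ij})$. Write $D(A):=\mathrm{diag}(A\mathbf 1_n)$. The attention output is
$$\mathsf{Att}(Q,K,V):=D(A)^{-1}AV .$$

Guo, Song, Yang and Zhang [GSYZ23] studied inputs with few large scores per row. They locate these scores by Grover search [Gro96], at a cost of about $\sqrt n$ per row. This is optimal if each row is a black box. However, all rows come from the same keys, and an algorithm has time to preprocess them.

We use that time to give the search a better initial state. Its amplitude on key $j$ is proportional to $x_{ij}^p$. If large scores exceed small ones by a factor $d^\gamma$, the number of iterations falls by $r^\gamma$, where $r=d^p$. Preparing the state requires applying a dense matrix with $r$ columns. Standard methods cost $\sqrt r$ for this, which cancels the gain unless $\gamma>1/2$. An adaptation of OpenAI's unitary synthesis construction [Ope26] costs only $r^{\gamma/2}$, after $\mathrm{poly}(r)$ preprocessing per key. We can therefore take $r$ to be a small power of $n$ and keep a polynomial gain.

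### 1.1 Our Results

The next definition collects the hypotheses of [GSYZ23, Theorem 1.3].

**Definition 1.2.** Let $\tau\ge2\log n$, $0<\eta\le1$, $k\in[n]$, and $S_i:=\{j: x_{ij}\ge\tau\}$. The pair $(Q,K)$ is *$(\tau,\eta,k)$-separated* if, for every $i$,

- $|S_i|\le k$, and
- $-\eta\le x_{ij}\le0$ for all $j\notin S_i$.

Define $B_{ij}:=A_{ij}$ for $j\in S_i$, and $B_{ij}:=1$ otherwise.

That theorem computes $B$ in time $\widetilde O(n^{3/2}k^{1/2}d+nkd)$ and bounds the entrywise error after normalization by $O(\eta)$. This guarantee is vacuous for $\eta>1$, so the restriction $\eta\le1$ loses nothing. Our main result lowers the exponent.

**Theorem 1.3 (Attention matrix approximation below the Grover bound).** Fix $\gamma\in(0,1]$. There is $\varepsilon=\Omega(\gamma^2/\log^2(2/\gamma))$ with the following property. Suppose that

- $(Q,K)$ is $(\tau,\eta,k)$-separated, and
- $\tau/\eta\ge d^\gamma$.

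Then a quantum algorithm outputs $B$ with high probability, and:

- **Part 1.** $B$ is represented as $B_1+\mathbf 1_n\mathbf 1_n^\top$, where $B_1$ has at most $k$ nonzero entries per row.
- **Part 2.** Row $i$ of $D(A)^{-1}A-D(B)^{-1}B$ has $\ell_1$ norm at most $2\eta$, and at most $2\eta/n$ if $S_i\neq\emptyset$.
- **Part 3.** The running time, including all preprocessing, is $\widetilde O(n^{3/2-\varepsilon}k^{1/2+\varepsilon}d)$.

The saving over [GSYZ23] is a factor $(n/k)^\varepsilon$. If $d\le\log^a n$ for a constant $a\ge1$, the second condition follows from the first with $\gamma=1/a$. It also holds in any dimension once $\eta\le d^{-\gamma}$. Without the second condition, we improve the dependence on $d$.

**Theorem 1.4 (Arbitrary gap).** For every $(\tau,\eta,k)$-separated pair, the same matrix $B$ can be computed with high probability in quantum time
$$\widetilde O\Big(\frac\eta\tau\, n^{3/2}k^{1/2}d^{1/2}+nkd^{1.38}\Big).$$

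For $kd\le n$, this improves [GSYZ23] by a power of $d$. For $kd>n$, fast matrix multiplication already does so.

Given $B$, inference takes $O(nkd)$ further time (Theorem 6.1). We can also remove sparsity altogether.

**Theorem 1.5 (Informal version of Theorem 6.2).** If $d=O(\log n)$ and all $|x_{ij}|=O(\log n)$, then attention can be approximated entrywise within $\xi\|V\|_\infty$ in quantum time $\widetilde O(n^{3/2-\Omega(1)}/\xi^2)$.

Theorem 7.2 gives evidence that the saving in Theorem 1.3 must vanish as $\gamma\to0$. It also shows that, under the Strong Exponential Time Hypothesis (SETH), no classical algorithm matches Theorem 1.3 for small $\gamma$.

## 2 Related Work

**Attention computation.** Alman and Song [AS23] give an almost linear algorithm for logarithmic dimension and small entries, and prove SETH-hardness for larger entries. Haverbeck et al. [HAP+26] extend the hardness to coarse approximation. Subquadratic algorithms at every temperature are known in fixed dimension [GHS+25, HC26], but their savings disappear as $d$ grows.

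**Quantum algorithms for attention.** The closest work is [GSYZ23]. Li [Li26] obtains $\widetilde O(n^{3/2})$ work for forward and backward passes, at fixed dimension, norms and accuracy. That algorithm does not need quantum random access memory (QRAM), which we use. The data structure of [SXZ+26] has sublinear cost when the exponential kernel has small statistical dimension. We make no such assumption. We know of no earlier algorithm with exponent below $3/2$ throughout the range of Theorem 1.3 or Theorem 1.5.

**Finding large inner products.** Amplifying a gap by tensor powers and summing vectors in groups are ideas of Valiant [Val15], refined in [KKK16]. They lead to classical bounds of the form $n^{2-\Omega(\gamma)}$; see also [Che18]. For large $\gamma$, classical methods can be faster than ours. Leverage scores of tensored keys are used for polynomial attention in [KBKW24].

**Applying dense matrices.** The usual QRAM construction [KP17, GSLW19] pays the Frobenius norm of the matrix. Rosenthal [Ros26] implements any unitary of order $r$ in time $\widetilde O(\sqrt r)$ from an oracle. OpenAI [Ope26] reduced this to $\mathrm{polylog}(r)$, without restricting the size or construction time of the oracle. Berry et al. [BRSL26] reduce the number of queries and make the oracle classically computable. We must write down the entire oracle, so we need a variant of [Ope26] with polynomial-size tables. We use it only as a tool and prove it in Appendix A. Our contribution is the attention algorithms.

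**Roadmap.** Section 3 fixes the model and the quantum tools. Section 4 bounds the error and prepares the initial states. Section 5 proves Theorems 1.3 and 1.4. Section 6 treats inference and dense attention, Section 7 gives the hardness reduction, and Section 8 concludes.

## 3 Preliminary

### 3.1 Notations and Model

We assume $2\le d\le n$. Logarithms are natural unless a base is shown. We write $M_i$ for row $i$ of $M$, viewed as a column vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is the largest absolute entry. A *contraction* is a matrix of norm at most $1$.

The notation $\widetilde O$ hides powers of $\log n$ and constants depending on fixed parameters such as $\gamma$. "With high probability" means with failure probability at most any prescribed inverse polynomial in $n$.

As in [GSYZ23], classical operations on real numbers have unit cost, and classical memory can be read in superposition. In particular, $x_{ij}$ can be evaluated in superposition over $j$ in time $\widetilde O(d)$. We charge for every memory cell that is written.

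### 3.2 Grover's Search and Amplitude Amplification

**Theorem 3.1 ([Gro96, BHMT02]).** Suppose that measuring the output of a circuit gives a marked outcome with probability $a$. A *use* is one application of the circuit, its inverse, or the marking test. The following hold with high probability.

- **Part 1.** Given $a_0>0$, a procedure with $\widetilde O(a_0^{-1/2})$ uses samples the outcome conditioned on being marked, provided $a\ge a_0$.
- **Part 2.** $\widetilde O(T)$ uses estimate $a$ within $\sqrt a/T+1/T^2$.
- **Part 3.** If at most $k$ of $N$ items are marked, $\widetilde O(\sqrt{Nk})$ tests find them all.

### 3.3 Loading a Matrix

We use the circuit language of [Ope26]. A *slot* is a gate $\sum_y|y\rangle\langle y|\otimes u_y$, where the one-qubit unitaries $u_y$ are listed in a table. The *skeleton* of a circuit is its wiring without the tables. Its *size* is the number of slots plus the number of qubits. Its *width* is the largest number of controls of a slot.

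A circuit $\mathcal C$ with designated input and output registers *encodes* $M$ if $\langle y,0|\mathcal C|z,0\rangle=M_{yz}$ for all $y,z$. Here $M$ is padded with zeros to fit the registers.

We store table entries to $O(\log n)$ bits. A slot is executed by reading the entry, applying the gate, and erasing the entry. This takes time $\widetilde O(1)$ and has any desired inverse polynomial error. Our algorithms use polynomially many slots, so we may analyze them as if slots were exact. Any vector in $\mathbb C^r$ of norm at most $1$ can be encoded in size $O(\log 2r)$, with tables built in time $\widetilde O(r)$ (fact (F1) in Appendix A).

**Lemma 3.2 (Matrix loading).** Fix $\delta\in(0,1/2]$. There is $C_\delta\ge3$, with $C_\delta=O(\delta^{-1}\log^2(1/\delta))$, such that the following holds for $m,r\le n$. Given an $m\times r$ contraction $W$, we can build a circuit of size $\widetilde O(r^\delta)$ encoding $W/\alpha$, for a known $\alpha=O(\sqrt{\log n})$ with $\alpha\ge1$. The construction is classical and takes time $\widetilde O(mr^{C_\delta})$ with high probability.

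## 4 Sparsity, Error and Initial States

### 4.1 Perturbation Error

**Lemma 4.1.** For a separated pair, $B$ satisfies Parts 1 and 2 of Theorem 1.3.

*Proof.* Part 1 is immediate. For Part 2, we have $|A_{ij}-B_{ij}|\le1-e^{-\eta}\le\eta$. The triangle inequality gives
$$\Big\|\frac{A_i}{\|A_i\|_1}-\frac{B_i}{\|B_i\|_1}\Big\|_1\le\frac{2\|A_i-B_i\|_1}{\|B_i\|_1}\le\frac{2n\eta}{\|B_i\|_1}.$$
We always have $\|B_i\|_1\ge n$. If $S_i\ne\emptyset$, then $\|B_i\|_1\ge e^\tau\ge n^2$. ∎

### 4.2 Isolating the Large Scores

Large scores have no upper bound, so one of them could hide the others in a weighted state. We separate them first. Put
$$m:=\lceil n/(2k)\rceil,\qquad\text{so that}\qquad n/(2k)\le m\le n/k .$$

**Lemma 4.2.** In time $\widetilde O(n)$ we can draw $O(k\log n)$ *buckets* $J\subseteq[n]$, each of size at most $m$, with the following property. With high probability, for all $i$ and all $j\in S_i$, some bucket satisfies $J\cap S_i=\{j\}$.

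*Proof.* Cut a random permutation of $[n]$ into consecutive pieces of size $m$, the last possibly shorter. There are at most $2k$ pieces. Two given indices share a piece with probability at most $(m-1)/(n-1)\le1/(2k)$. So $j$ is separated from the rest of $S_i$ with probability at least $1/2$. Repeat $O(\log n)$ times and take a union bound. ∎

### 4.3 Preparing a Row of a Low-Rank Matrix

For $Y\in\mathbb R^{m'\times r}$ and $\lambda>0$, take the Cholesky factorization $Y^\top Y+\lambda^2I=H^\top H$ and put $W:=YH^{-1}$. Then $W^\top W\preceq I$, and for every $f\in\mathbb R^r$,
$$W(Hf)=Yf,\qquad \|Hf\|^2=\|Yf\|^2+\lambda^2\|f\|^2. \tag{1}$$
This change of basis makes the normalization depend on the scores, rather than on the lengths of the queries and keys.

**Lemma 4.3.** Let $M=XY^\top$, where $X\in\mathbb R^{n\times r}$ and $Y\in\mathbb R^{m'\times r}$ are given and $m',r\le n$. Let $\sigma>0$ and fix $\delta\in(0,1/2]$. In time $\widetilde O(m'r^{C_\delta}+nr^2)$ we can compute, for every $i$,

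- **Part 1.** the number $\rho_i:=(\|M_i\|^2+\sigma^2)^{1/2}$, and
- **Part 2.** a circuit of size $\widetilde O(r^\delta)$ whose output has amplitude $M_{ij}/(\alpha\rho_i)$ on $|j,0\rangle$ for all $j$.

*Proof.* Take $\lambda:=\sigma/(1+\max_i\|X_i\|)$. Compute $H$, $W$ and all $y_i:=HX_i$. Equation (1) gives the value of $\rho_i$ and shows that $\|y_i\|\le\rho_i$. Load $W$ once by Lemma 3.2. The circuit for row $i$ encodes $y_i/\rho_i$ and then applies the shared encoding of $W/\alpha$. It is correct because $Wy_i=M_i$. ∎

## 5 Quantum Algorithms for Attention Matrix Approximation

It suffices to find the sets $S_i$, since $B$ then takes $O(nkd)$ further time. Write $c:=\tau/\eta$. Every reported index is checked classically, so there are no false positives.

### 5.1 Improving the Exponent

Set
$$\delta:=\gamma/2,\qquad \beta:=\frac1{4C_\delta},\qquad \varepsilon:=\frac{\beta\gamma}4=\Omega\Big(\frac{\gamma^2}{\log^2(2/\gamma)}\Big).$$

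**Algorithm 1** (used when $d\le m^\beta$).

1. Set $p:=\lfloor\beta\log m/\log d\rfloor$ and $r:=d^p$. Compute all $Q_i^{\otimes p}$ and $K_j^{\otimes p}$.
2. Draw the buckets of Lemma 4.2.
3. For each bucket $J$, apply Lemma 4.3 with $\sigma=\eta^p$ to
$$M_{ij}=\langle Q_i^{\otimes p},K_j^{\otimes p}\rangle=x_{ij}^p,\qquad i\in[n],\ j\in J.$$
4. For each $J$ and $i$, apply Part 1 of Theorem 3.1 to the circuit for row $i$. Mark $j\in J$ when $x_{ij}>\tau/2$, and use $a_0:=\alpha^{-2}(1+mc^{-2p})^{-1}$. Report the index found, if any.

*Proof of Theorem 1.3.* Lemma 4.1 gives Parts 1 and 2. For Part 3, we find all $S_i$ in time $\widetilde O(nk\,m^{1/2-\varepsilon}d)$. This suffices because $m\le n/k$.

**Case 1: $d\le m^\beta$.** Run Algorithm 1. Here $p\ge1$ and $m^{\beta/2}\le r\le m^\beta$.

Fix $j\in S_i$ and a bucket with $J\cap S_i=\{j\}$. The other scores in that bucket have absolute value at most $\eta$. Hence $\rho_i^2\le x_{ij}^{2p}+m\eta^{2p}$, and the circuit outputs $j$ with probability at least
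$$\frac{x_{ij}^{2p}}{\alpha^2\,(x_{ij}^{2p}+m\eta^{2p})}\ \ge\ a_0 .$$
Since $j$ is the only marked index, Step 4 finds it with high probability. A union bound proves correctness.

For each bucket, Step 3 costs $\widetilde O(mr^{C_\delta}+nr^2)=\widetilde O(nm^{1/4})$. This also bounds Steps 1 and 2.

In Step 4 we have $c^p\ge d^{\gamma p}=r^\gamma$ and $r^\gamma\le\sqrt m$. So each pair $(i,J)$ needs $\widetilde O(\sqrt m\,r^{-\gamma})$ uses. Each use costs $\widetilde O(r^{\gamma/2}+d)$, because the marking test works with the original $d$-dimensional vectors. The cost per pair is therefore
$$\widetilde O(\sqrt m\,r^{-\gamma/2}d)\le\widetilde O(m^{1/2-\varepsilon}d).$$
There are $\widetilde O(k)$ buckets and $\varepsilon\le1/4$, so the bound follows.

**Case 2: $d>m^\beta$.** Now $c>m^{\beta\gamma}$, and the gap needs no amplification. Put $g:=\lceil c/2\rceil$. For an interval $I\subseteq[n]$ of length at most $g$, consider $\langle Q_i,\sum_{j\in I}K_j\rangle$. If $I$ misses $S_i$, this is at most $0$. Otherwise it is at least $\tau-(g-1)\eta>\tau/2$. After storing prefix sums of the keys, we can thus test whether $I$ meets $S_i$ in time $\widetilde O(d)$.

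Split $[n]$ into $\lceil n/g\rceil$ such intervals. Find those that meet $S_i$ by Part 3 of Theorem 3.1. Then bisect them recursively, which takes $O(k\log n)$ more tests. The cost per row is
$$\widetilde O\big(d(k+\sqrt{nk/c})\big)=\widetilde O\big(kd(1+\sqrt{m/c})\big)\le\widetilde O(kd\,m^{1/2-\varepsilon}).$$
This completes the proof. ∎

### 5.2 Improving the Dependence on the Dimension

This algorithm does not use Lemma 3.2. It groups the keys by the cost of testing them, as in variable-time search [Amb10].

*Proof of Theorem 1.4.* Draw the buckets of Lemma 4.2. For a bucket $J$, let $Y$ have rows $K_j$ for $j\in J$, and take $\lambda:=\eta/(1+\max_i\|Q_i\|)$. Compute $H$, $W$ and all $y_i:=HQ_i$ as in (1).

Matrices of order $d$ can be multiplied in time $O(d^{2.38})$ [CW90]. Block recursion gives the same bound for Cholesky factorization and triangular inversion. So this step costs $O(nd^{1.38})$ per bucket. In further time $\widetilde O(nd)$, build state preparation tables for the normalized nonzero vectors $W_j$ and $y_i$.

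Suppose that $J\cap S_i=\{j^*\}$, and put $\kappa:=1+\sqrt m/c$. By (1),
$$\|y_i\|\le x_{ij^*}+\sqrt m\,\eta\le\kappa\,x_{ij^*}.$$
For $\ell\ge0$, let $J_\ell:=\{j\in J:2^{-\ell-1}<\|W_j\|\le2^{-\ell}\}$. Since $\sum_j\|W_j\|^2\le d$, we have $|J_\ell|\le4^{\ell+1}d$. Define
$$\phi_j:=\frac{\langle W_j,y_i\rangle}{\|W_j\|\|y_i\|}=\frac{x_{ij}}{\|W_j\|\|y_i\|}.$$
The vector $W_{j^*}$ is nonzero, so $j^*$ lies in some $J_\ell$. For this $\ell$ we have $1\ge\phi_{j^*}\ge2^\ell/\kappa$. Every other $j\in J_\ell$ has $\phi_j\le0$.

A Hadamard test accepts with probability $(1+\phi_j)/2$ and costs $\widetilde O(1)$. By Part 2 of Theorem 3.1, we can distinguish $\phi_j\ge2^\ell/\kappa$ from $\phi_j\le0$ in time $\widetilde O(\kappa2^{-\ell})$. This test works in superposition over $j$ and has inverse polynomial error. Grover search over $J_\ell$ makes $\widetilde O(2^\ell\sqrt d)$ tests, so it costs $\widetilde O(\kappa\sqrt d)$.

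Run this search for all $i$, all buckets, and all $\ell\le\log_2\kappa$. The total search cost is
$$\widetilde O(nk\kappa\sqrt d)=\widetilde O\big(nk\sqrt d+n^{3/2}k^{1/2}d^{1/2}/c\big).$$
Adding the preprocessing proves the theorem. ∎

## 6 Quantum Attention Computation

### 6.1 Sparse Attention

**Theorem 6.1 (Inference).** Under the hypotheses of Theorem 1.3 or Theorem 1.4, and in the corresponding time, we can compute $\widetilde{\mathsf{Att}}$ such that, with high probability,
$$\|\widetilde{\mathsf{Att}}-\mathsf{Att}(Q,K,V)\|_\infty\le2\eta\|V\|_\infty .$$
If every $S_i$ is nonempty, the error is at most $2\eta\|V\|_\infty/n$.

*Proof.* Compute $D(B)$ and $BV=B_1V+\mathbf 1_n(\mathbf 1_n^\top V)$ in time $O(nkd)$. Output $D(B)^{-1}BV$ and apply Lemma 4.1. ∎

### 6.2 Dense Attention

For dense attention, we use a polynomial upper bound on the softmax amplitudes as the proposal in quantum rejection sampling [ORR13]. No gap is needed: the weights sum to at most $1$, and this alone bounds the norm of the proposal.

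**Theorem 6.2 (Formal version of Theorem 1.5).** Fix $\Lambda\ge2$. There is $\varepsilon=\Omega(1/(\Lambda^2\log^4\Lambda))$ with the following property. Suppose that

- $d\le\Lambda\log n$,
- $|x_{ij}|\le\Lambda\log n$ for all $i,j$, and
- $1/n\le\xi<1$.

Then in quantum time $\widetilde O(n^{3/2-\varepsilon}/\xi^2)$ we can compute $\widetilde{\mathsf{Att}}$ such that, with high probability, $\|\widetilde{\mathsf{Att}}-\mathsf{Att}(Q,K,V)\|_\infty\le\xi\|V\|_\infty$.

*Proof.* Let $\beta:=c_0/(\Lambda\log^4\Lambda)$ for a small absolute constant $c_0$. Put $p:=\lfloor\beta\log n\rfloor$ and $\Delta:=3\Lambda\log n$, so that $4p\le\Delta$. We may assume $n$ is large enough that $p\ge1$.

Let $Z_i:=\sum_je^{x_{ij}}$. The *levels* are the $O(\log n)$ numbers $t_0,t_0-1,\dots$ that are at least $-\Lambda\log n$, where $t_0:=(\Lambda+1)\log n$. A level $t$ is *valid* for row $i$ if $Z_i\le e^t$. The level $t_0$ is always valid.

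**The proposal.** For a level $t$, define
$$u_{ij}:=\frac{t-x_{ij}}\Delta,\qquad w_{ij}:=e^{x_{ij}-t}=e^{-\Delta u_{ij}},\qquad M_{ij}:=(1-u_{ij})^p+n^{-1/2}.$$
Suppose $t$ is valid for $i$. Then $u_{ij}\in[0,1]$ and $\sum_jw_{ij}\le1$.

If $u_{ij}\le1/2$, then $(1-u_{ij})^p\ge e^{-2pu_{ij}}\ge\sqrt{w_{ij}}$. Otherwise $\sqrt{w_{ij}}\le e^{-\Delta/4}\le n^{-1/2}$. In both cases
$$M_{ij}\ge\sqrt{w_{ij}}. \tag{2}$$
Put $\theta:=2p/\Delta\le1$. Then $(1-u_{ij})^{2p}\le w_{ij}^\theta$, and concavity gives $\sum_jw_{ij}^\theta\le n^{1-\theta}$. Therefore
$$\|M_i\|^2+1\le3+2n^{1-\theta}=O(n^{1-2\beta/(3\Lambda)}). \tag{3}$$

**Preprocessing.** Each $M_{ij}$ is a polynomial of degree at most $p$ in $K_j$. Expanding it into monomials factors $M$, in time $\widetilde O(nr)$, with inner dimension
$$r=\binom{d+p}p\le\Big(\frac{e(d+p)}p\Big)^p\le n^{\beta\ell},\qquad \ell:=1+\log(1+\Lambda/\beta).$$
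The last step uses that the middle expression increases with $p$ and $d$.

Take $\delta:=1/(6\Lambda\ell)$, so that $r^\delta\le n^{\beta/(6\Lambda)}$. Since $\ell=O(\log(\Lambda/c_0))$, we have $\beta\ell C_\delta=O(c_0\log^4(1/c_0))$. This is at most $1/4$ for small $c_0$. So applying Lemma 4.3 with $\sigma=1$ at all levels takes time $\widetilde O(n^{5/4})$.

**Sampling.** Let $t$ be valid for $i$. Run the circuit for row $i$ and evaluate $x_{ij}$. Rotate a flag qubit so that it has amplitude $\sqrt{w_{ij}}/M_{ij}$ on $|1\rangle$, which is possible by (2). Mark the outcomes in which the flag is $1$ and the ancillas of the row circuit are zero. Their total probability is $Z_ie^{-t}/(\alpha\rho_i)^2$. Conditioned on being marked, index $j$ has probability $e^{x_{ij}}/Z_i$.

By Part 2 of Theorem 3.1, $\widetilde O(\rho_i)$ uses estimate $Z_ie^{-t}$ within $1/10$. Start at $t=t_0$. If the estimate is below $1/4$, then $Z_ie^{-t}<0.35<1/e$. In that case $t-1$ is valid, and we move to it. Since $Z_i\ge n^{1-\Lambda}$, this process stops at a valid level with $Z_ie^{-t}\ge0.15$.

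At that level, Part 1 of Theorem 3.1 gives one softmax sample per $\widetilde O(\rho_i)$ uses. By (3), each estimate or sample takes time
$$\widetilde O(\rho_ir^\delta)=\widetilde O(n^{1/2-\beta/(6\Lambda)}).$$
For each row, output the average of $V_j$ over $O(\xi^{-2}\log n)$ independent samples. Hoeffding's inequality and a union bound give the error guarantee. The time bound holds with $\varepsilon=\beta/(6\Lambda)$. ∎

## 7 Fine-grained Lower Bound

In *All-OV*, we are given Boolean vectors $u_1,\dots,u_n,v_1,\dots,v_n$. For each $i$, we must decide whether some $v_j$ is orthogonal to $u_i$. In dimension $C\log n$, Grover search takes time $\widetilde O(n^{3/2})$. We know of no smaller quantum exponent that works for all constants $C$. A classical exponent below $2$ for all $C$ would refute SETH [Wil05], which we take in its randomized form.

Our reduction follows the distributed PCP method [ARW17, Rub18, Che18]. We use this consequence of algebraic geometry codes.

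**Lemma 7.1 ([Rub18], Theorem 2.4 and the proof of Theorem 3.1).** For every constant $T\ge2$ and all large $\mu$, there are a field $\mathbb F$ of size $T^{O(1)}$, a length $s=O(\mu/T)$, a code $\mathcal E\subseteq\mathbb F^s$ of relative distance at least $0.1$, and a map $u\mapsto\hat u$ from $\{0,1\}^\mu$ to $(\mathbb F^T)^s$ such that:

- $w(u,v):=(\langle\hat u_t,\hat v_t\rangle)_{t\in[s]}$ always lies in $\mathcal E$;
- $u$ and $v$ are orthogonal over the integers exactly when $w(u,v)$ vanishes on a fixed set of positions.

The map and membership in $\mathcal E$ are computable in time $\mathrm{poly}(\mu)$.

**Theorem 7.2.** Fix $\varepsilon,\eta\in(0,1]$ and let $\tau=2\log n$. Consider finding the sets $S_i$ of a $(\tau,\eta,k)$-separated pair with $d\le\log^an$.

- **Part 1.** If quantum time $\widetilde O(n^{3/2-\varepsilon}k)$ suffices for every constant $a$, then All-OV in dimension $C\log n$ takes quantum time $\widetilde O(n^{3/2-\varepsilon/6})$ for every constant $C$.
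- **Part 2.** If classical time $\widetilde O(n^{2-\varepsilon}k)$ suffices for every constant $a$, then SETH is false.

*Proof.* Put $k:=\lceil n^{\varepsilon/3}\rceil$. For each $u_i$, look for an orthogonal partner using $\widetilde O(\sqrt{n/k})$ quantum tests, or $\widetilde O(n/k)$ classical samples. With high probability, every row that remains unsettled has fewer than $k$ partners.

Apply Lemma 7.1 with a constant $T$ so large that $|\mathbb F|^s\le n^{\varepsilon/3}$. List the set $\mathcal Z$ of codewords that vanish on the fixed positions. Then $u_i\perp v_j$ exactly when $w(u_i,v_j)\in\mathcal Z$.

Put $q:=\eta/(\tau+\eta)$, and choose $h=O(\log\log n)$ with $0.9^h\le q/2$. Draw $N=O(\log^2n)$ independent uniform tuples from $[s]^h$. For $z\in\mathcal Z$, let $f_z(i,j)$ be the fraction of tuples on which $w(u_i,v_j)$ agrees entirely with $z$. If $w(u_i,v_j)=z$, this fraction is $1$. By Chernoff and union bounds, with high probability it is at most $q$ for all other triples $(i,j,z)$.

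The function $f_z$ is an inner product in dimension $N|\mathbb F|^{Th}=\log^{O(1)}n$. For each tuple, the key holds the indicator of the symbols of $\hat v_j$ at those positions. The query holds $1/N$ at each choice of symbols that would give agreement with $z$.

Scaling and adding one coordinate gives the scores
$$x_{ij}=(\tau+\eta)f_z(i,j)-\eta\in[-\eta,0]\cup\{\tau\}.$$
Replace the queries of settled rows by zero. Every score equal to $\tau$ comes from an orthogonal pair, so the instance is $(\tau,\eta,k)$-separated. An unsettled row has a partner exactly when $S_i\neq\emptyset$ for some $z\in\mathcal Z$.

The quantum time is $\widetilde O(n^{3/2-\varepsilon/6}+n^{\varepsilon/3}\cdot n^{3/2-\varepsilon}k)=\widetilde O(n^{3/2-\varepsilon/6})$. The same count gives classical time $\widetilde O(n^{2-\varepsilon/3})$. ∎

## 8 Conclusion

Preprocessing shared by all queries makes attention polynomially faster than one Grover search per row. This holds for separated inputs in every polylogarithmic dimension, and for dense inputs with logarithmic dimension and scores.

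The results are asymptotic. The savings in the exponent are small, the constants are very large, and we count arithmetic operations rather than bits. Three questions remain open: whether the saving can be made linear in $\gamma$, whether $\sqrt d$ is optimal in Theorem 1.4, and whether QRAM can be avoided.

## References

- [Amb10] A. Ambainis. Quantum search with variable times. *Theory Comput. Syst.*, 2010.
- [ARW17] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
- [BRSL26] D. Berry, A. Rawat, S. Simon, G. H. Low. Linear-query unitary synthesis with a classically computable Boolean oracle. arXiv:2612.20543.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
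- [Che18] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC 2018.
- [CW90] D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 1990.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [Gro96] L. Grover. A fast quantum mechanical algorithm for database search. STOC 1996.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- [GSYZ23] X. Guo, Z. Song, X. Yang, R. Zhang. Beyond classical attention: Quantum attention for scalable computation. arXiv, first version July 2023.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [HC26] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension. arXiv:2611.06055.
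- [KBKW24] R. Kannan, C. Bhattacharyya, P. Kacham, D. Woodruff. LevAttention. arXiv:2410.05462.
- [KKK16] M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. SODA 2016.
- [KP17] I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.
- [Li26] X. Li. Quantum search-assisted sampled attention. arXiv:2612.38629.
- [Ope26] OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math, October 2026.
- [ORR13] M. Ozols, M. Roetteler, J. Roland. Quantum rejection sampling. *ACM Trans. Comput. Theory*, 2013.
- [Ros26] G. Rosenthal. Query and depth upper bounds for quantum unitaries via Grover search. *Quantum* 10:2144, 2026.
- [Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018; arXiv:1803.00904.
- [SXZ+26] Z. Song et al. Sublinear time quantum algorithm for attention approximation. 2026.
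- [Val15] G. Valiant. Finding correlations in subquadratic time. *J. ACM*, 2015.
- [Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.
- [You14] P. Youssef. A note on column subset selection. *IMRN*, 2014.

# Appendix

**Roadmap.** Section A.1 lists circuit operations. Section A.2 reduces tall matrices to square ones. Section A.3 reduces the order of a unitary, and Section A.4 assembles the recursion.

The feedback identity and its sparse Fourier encodings in Section A.3 come from [Ope26]. Three changes keep the tables polynomial: each step removes a constant fraction of the coordinates, whole groups of coordinates share a phase, and the truncation error is corrected exactly.

## A Proof of Lemma 3.2

### A.1 Circuit Operations

**(F1)** On $u$ qubits, state preparation, permutations of basis states, and the Fourier transform have skeletons of size $O(u)$ and width at most $u$ [Ope26, Section 2]. Their tables are explicit and take time $2^u\mathrm{poly}(u)$ to write. Rotating one extra qubit scales an encoded matrix by any factor in $[0,1]$.

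**(F2)** Suppose $M_1,\dots,M_N$ are encoded with a common skeleton. Adding a label register to the controls of every slot encodes $\bigoplus_aM_a$. This *multiplexing* adds $\lceil\log_2N\rceil$ to the size and width. Preparing and unpreparing the label encodes any nonnegative combination of total weight at most $1$. Two different skeletons for matrices of the same format can be given a common one, of size linear in their total. To do so, align their registers with swaps, concatenate them, and fill the unused part with identities.

**(F3)** Reversing a circuit encodes the adjoint. Composing circuits with fresh ancillas encodes the product, and the sizes add.

**(F4)** Suppose a circuit encodes $G/\alpha$ with $\alpha\ge2$. Suppose also that $G$ has full column rank and its singular values lie in $[1-\xi,1+\xi]$, with $0\le\xi\le1/2$. Then a circuit $O(\alpha)$ times larger encodes an explicitly computable $E$ with
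$$\|E-G\|\le4\xi,\qquad\|E^*E-I\|\le6\xi .$$
The new slots have width at most $2$.

To prove (F4), let $t$ be the least odd positive integer with $\sin\frac\pi{2t}\le1/\alpha$. Scale the encoding to $G\sin\frac\pi{2t}$. Apply oblivious amplitude amplification with $t$ uses [GSLW19], implementing the reflections by Toffoli ladders. This preserves the singular vectors and maps each singular value $\sigma$ of $G$ to the odd polynomial
$$f(\sigma)=\sin\big(t\arcsin(\sigma\sin\tfrac\pi{2t})\big).$$
We have $f(1)=1$, and $|f|\le1$ and $|f'|\le3$ on $[0,3/2]$. Both bounds follow.

### A.2 Tall Matrices

The first lemma is a Kashin–Tzafriri type selection. We prove it by the barrier method of [BSS12], as in [You14].

**Lemma A.1.** Let $v_1,\dots,v_m\in\mathbb C^b$, with $m\ge b$ and $\sum_jv_jv_j^*\preceq I$. In expected time $O(b^4)$ we can find a set $S$ of $b$ indices with $\|\sum_{j\in S}v_jv_j^*\|\le16b/m$.

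*Proof.* If $m<2b$, any set works. Otherwise put $\mu:=8/m$ and $\Phi(u,X):=\mathrm{tr}\,(uI-X)^{-1}$. Let $X$ be the sum of $v_jv_j^*$ over the chosen indices. We maintain $X\prec uI$ and $\Phi(u,X)\le1/\mu$, starting from $X=0$ and $u=\mu b$.

In one step, put $u':=u+\mu$ and $N:=(u'I-X)^{-1}$. Then $\Delta:=\Phi(u,X)-\Phi(u',X)\ge\mu\,\mathrm{tr}\,N^2$. Define $\psi(v):=v^*N^2v/\Delta+v^*Nv$. We have
$$\sum_j\psi(v_j)\le\frac{\mathrm{tr}\,N^2}\Delta+\mathrm{tr}\,N\le\frac2\mu=\frac m4 .$$
At least $m/2$ indices are unchosen. So a random unchosen vector $v$ has $\psi(v)<1$ with probability at least $1/2$.

For such $v$, we have $v^*Nv<1$, and hence $X+vv^*\prec u'I$. The Sherman–Morrison formula gives
$$\Phi(u',X+vv^*)=\Phi(u',X)+\frac{v^*N^2v}{1-v^*Nv}\le\Phi(u,X).$$
Choose $v$ and replace $u$ by $u'$. After $b$ steps, $u=2\mu b=16b/m$. Each step takes expected time $O(b^3)$. ∎

Now let $b$ be a power of two. Suppose that one skeleton, of size $T(b)$ and width $w(b)$, can encode every $b\times b$ contraction. A *call* is one multiplexed use of this skeleton or its reverse.

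**Lemma A.2.** Let $m\ge b$ and $R$ be powers of two, and let $G$ be an $m\times Rb$ contraction. Split its columns into $R$ consecutive groups of $b$. Suppose each row is nonzero in at most $L$ groups. Then we can encode
$$G\Big/\Big(4\sqrt{L(1+\log(m/b))}\Big)$$
with one call, multiplexed over $Rm/b$ matrices. The rest of the circuit has size $O(\log(mR))$ and width at most $\log_2(mR)$.

*Proof.* First let $R=L=1$. Remove the rows $b$ at a time by Lemma A.1. The batch $G_t$ removed when $tb$ rows remain satisfies $\|G_t\|^2\le16/t$.

Put $\chi:=1+\log(m/b)$. Encode the vector $\sum_{t=1}^{m/b}(t\chi)^{-1/2}|t\rangle$, whose norm is at most $1$. Controlled on $t$, apply the contraction $\sqrt t\,G_t/4$. Then permute the rows into their original order. This encodes $G/(4\sqrt\chi)$.

In general, multiplex this construction over the group label $a$, which consists of the high bits of the input. Let $I_y$ be the set of groups in which row $y$ is nonzero. Controlled on the output row $y$, apply to the label the adjoint of an encoding of $L^{-1/2}\sum_{a\in I_y}|a\rangle$. This erases the label and multiplies every nonzero entry by $L^{-1/2}$. ∎

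### A.3 Reducing the Order of a Unitary

**Lemma A.3.** Let $R\ge8$ be a power of two, and let $L\ge2$ and $\xi:=2^{1-L}$. There is a power of two $P=R^{O(L)}$ with the following property. Let $U$ be a unitary of order $\nu$, where $64\le b<\nu\le Rb$. In expected time $O_{R,L}(b^4)$ we can compute unitaries $F_1,\dots,F_P$ of order $\nu-\lfloor\nu/64\rfloor$, and contractions $E_{\rm in},E_{\rm out}$, such that:

- **Part 1.** $\|U-E_{\rm out}^*(\bigoplus_aF_a)E_{\rm in}\|\le16\xi$.
- **Part 2.** Each of $E_{\rm in},E_{\rm out}$ has an encoding of size $O(L\sqrt{\log R})\,T(b)+O_{R,L}(\log b)$ and width $\max\{w(b),\log_2b\}+O(L\log R)$. Its skeleton does not depend on $U$, and its calls involve $R^{O(L)}$ matrices.

*Proof.* **A small corner.** Put $s:=\lfloor\nu/64\rfloor$. The last $s$ rows of $U$ are orthonormal, so Lemma A.1 applies to their $\nu$ columns. It selects an $s\times s$ submatrix of squared norm at most $16s/\nu\le1/4$. Permute the columns, absorbing the permutation into $E_{\rm in}$. We may then assume
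$$U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix},\qquad U_{22}\in\mathbb C^{s\times s},\quad\|U_{22}\|\le\tfrac12 .$$

**Phases.** Choose positive integers $g_1,\dots,g_R$ such that distinct multisets of at most $L$ indices have distinct sums. This can be done greedily. A new value $g$ must avoid the equations $tg=\sigma-\sigma'$, where $1\le t\le L$ and $\sigma,\sigma'$ are sums of at most $L$ earlier values. These exclude at most $L(R+1)^{2L}$ integers. Let $P$ be the least power of two above $L\max_ag_a$.

Split the columns of $U$ into consecutive groups of $b$. For $|\zeta|=1$, let $Z$ be the diagonal matrix on the last $s$ coordinates with entry $\zeta^{g_a}$ at each coordinate of group $a$. Define
$$X:=(I-U_{22}Z)^{-1}U_{21},\qquad F:=U_{11}+U_{12}ZX,$$
$$G_{\rm out}:=\big[\,I,\ \ U_{12}Z(I-U_{22}Z)^{-1}\big],\qquad G_{\rm in}:=\big[\,I,\ \ U_{21}^*Z^*(I-U_{22}^*Z^*)^{-1}\big].$$

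**The feedback identity.** We have $G_{\rm in}^*=\binom I{ZX}$ and $UG_{\rm in}^*=\binom FX$. Comparing Gram matrices gives $F^*F=I$, so $F$ is unitary.

With $Y:=XF^*$, it follows that $U^*\binom IY=G_{\rm in}^*F^*$. The lower block of this equation reads $U_{12}^*+U_{22}^*Y=ZY$. Solving it gives $Y^*=U_{12}Z(I-U_{22}Z)^{-1}$, so $\binom IY=G_{\rm out}^*$. Hence
$$FG_{\rm in}=G_{\rm out}U. \tag{4}$$

**Averaging.** Put $N:=U_{22}Z$. Unitarity gives $Z^*U_{12}^*U_{12}Z=I-N^*N$. So the lower right block of $G_{\rm out}^*G_{\rm out}$ is
$$(I-N^*)^{-1}(I-N^*N)(I-N)^{-1}=I+\sum_{t\ge1}\big(N^t+(N^*)^t\big).$$
Only positive powers of $\zeta$ occur in $Z$. Over the unit circle, this block therefore averages to $I$, and the off-diagonal blocks average to $0$. Thus $G_{\rm out}^*G_{\rm out}$ has average $I$. The same argument with $U^*$ and $Z^*$ applies to $G_{\rm in}$.

**Truncation.** In $G_{\rm in}$ and $G_{\rm out}$, keep the first $L$ terms of the geometric series for the inverse. This changes each matrix by at most $\xi$, for every $\zeta$. The results are polynomials of degree less than $P$, in $\bar\zeta$ and $\zeta$ respectively. So their Gram matrices have the same average over the $P$-th roots of unity as over the circle.

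Stack their values at these roots and divide by $\sqrt P$, obtaining $\mathbf G_{\rm in}$ and $\mathbf G_{\rm out}$. By the triangle inequality in $L^2$ of the circle, all $\nu$ singular values of each lie in $[1-\xi,1+\xi]$. Let $F_1,\dots,F_P$ be the values of $F$ at the roots, and let $\mathbf F$ be their direct sum. By (4),
$$\|\mathbf F\mathbf G_{\rm in}-\mathbf G_{\rm out}U\|\le2\xi. \tag{5}$$

**Encoding.** A Fourier transform on the root label turns $\mathbf G_{\rm out}$ into the stack of its polynomial coefficients. The constant coefficient is $[I,0]$. Every other exponent that occurs determines a unique multiset of at most $L$ groups.

Each term $U_{12}Z(U_{22}Z)^t$ ends in $Z$. So a column contributes to an exponent only if its own group belongs to that multiset. Every row of the coefficient stack is therefore nonzero in at most $L$ groups. The same holds for $\mathbf G_{\rm in}$.

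Pad the stacks to $PRb$ rows and $Rb$ columns. Lemma A.2 and (F1) encode $\mathbf G_{\rm in}/\alpha$ and $\mathbf G_{\rm out}/\alpha$ with $\alpha=O(L\sqrt{\log R})$. Apply (F4) to obtain $E_{\rm in}$ and $E_{\rm out}$. This proves Part 2.

By (5) and (F4), $\|\mathbf FE_{\rm in}-E_{\rm out}U\|\le10\xi$. Multiplying by $E_{\rm out}^*$ and using $\|E_{\rm out}^*E_{\rm out}-I\|\le6\xi$ proves Part 1. ∎

### A.4 The Recursion

Every contraction $M$ of order $N$ is a corner of a unitary of order $2N$. To compute one, factor $I-M^*M=H^*H$ by Cholesky, and complete the isometry $\binom MH$ by Gram–Schmidt.

*Proof of Lemma 3.2.* We build a skeleton for order $Rb/4$ from one for order $b$. The base case $b=64$ has constant size: dilate to a unitary and decompose it into two-level rotations.

**An approximate encoding.** Start with a unitary of order $Rb$. Apply Lemma A.3 to it, then to all the unitaries $F_a$, and so on, multiplexing over the accumulated labels. Each step multiplies the order by at most $1-1/128$. After $h=O(\log R)$ steps the order is at most $b$, and one call handles all remaining unitaries.

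The errors add, since all factors are contractions and the norm of a direct sum is a maximum. Choose $L=O(\log\log R)$ with $16h\xi\le1/2$. We obtain an encoding of an explicitly known matrix within $1/2$ of the given unitary. By dilation, the same holds for every contraction of order $Rb/2$. Since $hL\sqrt{\log R}=O(\log^2R)$, the size is $O(\log^2R)\,T(b)+O_R(\log b)$.

**An exact encoding.** Let $M$ be a contraction of order $Rb/4$, and dilate it to a unitary $U$ of order $Rb/2$. Put $M_0:=U$ and $M_{t+1}:=2(M_t-\widetilde M_t)$, where $\widetilde M_t$ is the approximation of $M_t$ just constructed. Every $M_t$ is a contraction. With $q:=\log_2(R/2)$,
$$U=\sum_{t=0}^{q-1}2^{-t}\widetilde M_t+\frac2R\,M_q .$$

The last term is encoded exactly with one call. View $M_q$ as an $R/2$ by $R/2$ array of $b\times b$ contractions. Prepare a uniform block-row label, apply the selected block, and project the block-column label onto the uniform state.

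The matrices $\widetilde M_t$ share a skeleton, and their weights sum to less than $2$. So (F2) encodes $U/3$. Then (F4) with $\xi=0$ encodes $U$ exactly, and hence its corner $M$.

**Resources.** For an absolute constant $c_1$, we have shown that
$$T(Rb/4)\le c_1\log^2R\cdot T(b)+O_R(\log b),$$
$$w(Rb/4)\le\max\{w(b),\log_2b\}+O(hL\log R).$$
The construction solves $R^{O(hL)}$ instances of order $b$. In addition, it performs $O_R(b^4)$ expected arithmetic operations and writes the tables.

Choose $R$ so that $2c_1\log^2R\le(R/4)^\delta$. A value with $\log R=O(\delta^{-1}\log(1/\delta))$ suffices. For $N=64(R/4)^j$, induction on $j$ gives $T(N)=O_R(N^\delta)$. It also bounds the table length and the expected construction time by $O_R(N^{O(hL)})$, where
$$hL=O(\log R\log\log R)=O(\delta^{-1}\log^2(1/\delta)).$$

Finally, let $W$ be an $m\times r$ contraction. Pad it to $b$ columns, where $b=O_R(r)$ is the least such $N$ with $N\ge r$. Pad the number of rows to the least power of two that is at least $\max\{m,b\}$. Lemma A.2, with a single column group, encodes $W/\alpha$ with $\alpha=O(\sqrt{\log n})$. The size is $\widetilde O(r^\delta)$, and the expected construction time is $\widetilde O(mr^{C_\delta})$ with $C_\delta=O(hL)$. Restarting whenever the construction exceeds twice this time bound gives the high-probability guarantee. ∎
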